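\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{alg}{Algorithm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}

\title{Reconciling Probability Forecasts: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two forecasters can study the same data and assign different probabilities to the same one-time event. Roth, Tolbert, and Weinstein proved that widespread disagreement of this kind can always be traded for accuracy: their algorithm, Reconcile, quickly brings two models into approximate agreement and lowers squared error at every step. We prove their theorem, for the same algorithm and with the same constants, by expanding one square and writing one chain of inequalities. The proof has no lemmas, cases, or auxiliary models. We also show that the algorithm never leaves a small partition of the population that is fixed before any data are seen. This replaces the enumeration of transcripts in their out-of-sample analysis and reduces the data requirement. Finally, if we may choose the procedure, then the same guarantees need no iteration at all.
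\end{abstract}

\section{Introduction}

One hospital tells Dana that her risk of a stroke in the next five years is 4\%, and another tells her that it is 15\%. One lender expects Emil to repay his loan with probability 0.9, and another with probability 0.7. Waiting to see what happens will not settle either dispute, because each outcome is compatible with both forecasts. When the competing models are also equally accurate overall, we have an instance of \emph{predictive multiplicity} \citep{breiman,marx}, and a decision based on either model can look arbitrary.

\citet{rtw} showed that such disputes can be settled when they are common. If one model predicts substantially more than the other throughout a large group, then one of them has the group's average outcome wrong, and shifting that model's predictions on the group makes it more accurate. Their algorithm, Reconcile, repeats this correction until the models are within $\epsilon$ of each other on all but an $\alpha$ fraction of the population. Their main theorem says that the corrections reduce squared error by at least $\alpha\epsilon^2/16$ apiece, so that only a bounded number of them can occur.

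Their proof has three stages. A first lemma finds a badly predicted group by two applications of the pigeonhole principle. A second lemma computes the benefit of an exact correction. But Reconcile rounds its corrections, so a third stage introduces the model that an exact correction would have produced, verifies that it is an exact correction of both the old model and the new one, applies the second lemma to each pair, and subtracts. We know of no simpler earlier proof.

\subsection{Our Results}

In Section~\ref{sec:main} we prove the main theorem of \citet[Theorem 3.1]{rtw} at full strength. We start with the improvement $G$ that a round actually achieves, and use it to bound how much the models could have disagreed. One chain of inequalities gives
\[
\epsilon^2\cdot\Pr\big[\text{the current models differ by more than }\epsilon\big]\;\le\;16\,G ,
\]
and the theorem follows by summing over rounds. A reader who wants only the short proof can stop there.

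The remaining sections are supplements. In Section~\ref{sec:data} we show that every correction is constant on the cells of a partition determined by the input models. It follows that $O(\alpha^{-3/2}\epsilon^{-1}+\alpha^{-1}\log(1/\delta))$ samples suffice for out-of-sample agreement with probability $1-\delta$, where the original bound was $\tilde O(\alpha^{-3}\epsilon^{-2}\log(1/\delta))$. In Section~\ref{sec:oneshot} we obtain the conclusions of the main theorem from a different procedure that updates each model at most once.

\subsection{Discussion}

\paragraph{What Has Become Simpler?}
The original argument is already elementary. We keep its potential function, which appears in the statement of the theorem, and its insight that two separated forecasts cannot both be right on average. We drop the search for a witness, since we can sum over all four candidate corrections at once. We also drop the entire third stage, since the benefit of a rounded correction can be written down exactly.

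\paragraph{Is Anything Lost?}
No: the inequality above is stronger than the theorem requires. It does not mention $\alpha$, and it says that progress is proportional to the disagreement that remains. If predictions are kept in $[0,1]$, this improves the dependence of the number of rounds on $1/\alpha$ from linear to logarithmic (Corollary~\ref{cor:log}).

\subsection{Additional Related Work}

Correcting a model on a group and charging the correction to squared error is the method of multicalibration \citep{hkrr}. Testing two forecasters where they disagree goes back at least to \citet{fs}. The Merge algorithm of \citet{gkr} combines two predictors over the partition given by their pairs of values. Section~\ref{sec:data} shows that Reconcile also works over a fixed partition, one that depends only on the \emph{difference} of the two values.

\citet{dnw} adapt Reconcile to downstream decisions, and project predictions back into the unit cube after each correction. \citet{bcdt} extend it to causal inference, and observe in experiments that it halts far sooner than the original bound suggests. \citet{eaton} give short proofs of agreement between independently trained models using the midpoint identity for squared error, a case of the ambiguity decomposition of \citet{kv}. That identity does not by itself describe the steps that Reconcile takes, and our main proof does not use it. We borrow it in Section~\ref{sec:oneshot}.

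\section{Setting and Definitions}

Let $\cD$ be a distribution over pairs $(x,y)\in\cX\times\{0,1\}$, where $\cX$ is discrete. Expectations are over $\cD$. For $A\subseteq\cX$, write $\mu(A)=\Pr[x\in A]$ for its mass and $\one_A$ for its indicator. A \emph{model} is a function $f:\cX\to[0,1]$. Corrections can move predictions outside this interval, so the following definitions apply to all bounded real functions on $\cX$. To \emph{clip} a function is to replace each of its values by the nearest point of $[0,1]$.

\begin{definition}
The \emph{Brier score} of $f$ and its \emph{mean residual} on $A$ are
\[
B(f)=\E[(y-f(x))^2],\qquad r(f,A)=\E[y-f(x)\mid x\in A],
\]
with $r(f,A)=0$ if $\mu(A)=0$.
\end{definition}

\begin{definition}
The \emph{disagreement region} $U_\epsilon(f_1,f_2)$ is the union of two disjoint \emph{sides},
\[
\{x:f_1(x)-f_2(x)>\epsilon\}\qquad\text{and}\qquad\{x:f_2(x)-f_1(x)>\epsilon\}.
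\]
\end{definition}

\section{A Short Analysis of the Reconciliation Procedure}
\label{sec:main}

Here is the algorithm of \citet{rtw} in our notation.\footnote{They define rounding only for numbers in $[0,1]$, but apply it to residuals, which can be negative (take $f_1=1$ and $f_2=y=0$). We read it as rounding to the nearest integer multiple of $1/m$, which is what their proof requires.}

\begin{alg}[Reconcile]
\label{alg:rec}
Given $f_1,f_2,\alpha,\epsilon,\cD$, set $h_1=f_1$, $h_2=f_2$, and $m=\lceil 2/(\sqrt{\alpha}\,\epsilon)\rceil$. While $\mu(U_\epsilon(h_1,h_2))\ge\alpha$, perform the following round, breaking ties arbitrarily:
\begin{enumerate}
\item Choose $i\in\{1,2\}$ and a side $S$ of $U_\epsilon(h_1,h_2)$ to maximize $\mu(S)\,r(h_i,S)^2$.
\item Let $\Delta$ be the integer multiple of $1/m$ nearest to $r(h_i,S)$.
\item Replace $h_i$ by $h_i+\Delta\one_S$.
\end{enumerate}
Output $(h_1,h_2)$.
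\end{alg}

\begin{theorem}[\citealp{rtw}]
\label{thm:main}
Let $f_1,f_2$ be models, let $\cD$ be a distribution, and let $\alpha,\epsilon>0$. Then Algorithm~\ref{alg:rec} halts. If $T_i$ counts the rounds that update $h_i$, its output satisfies:
\begin{enumerate}
\item $T_1+T_2\le\big(B(f_1)+B(f_2)\big)\cdot\frac{16}{\alpha\epsilon^2}$;
\item $B(h_i)\le B(f_i)-T_i\cdot\frac{\alpha\epsilon^2}{16}$ for $i=1,2$;
\item $\mu(U_\epsilon(h_1,h_2))<\alpha$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix a round, and write $U=U_\epsilon(h_1,h_2)$ and $r=r(h_i,S)$, evaluated before the update. Since $\alpha\le\mu(U)\le1$, we have $|r-\Delta|\le 1/(2m)\le\epsilon/4$. Expanding the square, the round lowers $B(h_i)$ by
\begin{equation}
\label{eq:gain}
G=\mu(S)(2r\Delta-\Delta^2)=\mu(S)\big(r^2-(r-\Delta)^2\big)\ge\mu(S)r^2-\frac{\epsilon^2}{16}\mu(U).
\end{equation}
On a side $A$ of positive mass, $r(h_1,A)-r(h_2,A)$ is the mean of $h_2-h_1$, so it exceeds $\epsilon$ in absolute value. Sum over the two sides, then use in turn $(a-b)^2\le2a^2+2b^2$, the maximality of $(i,S)$ among the four candidates, and \eqref{eq:gain}:
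\[
\epsilon^2\mu(U)\le\sum_A\mu(A)\big(r(h_1,A)-r(h_2,A)\big)^2
\le2\sum_{A,j}\mu(A)\,r(h_j,A)^2
\le8\mu(S)r^2
\le8G+\frac{\epsilon^2}{2}\mu(U).
\]
Thus $G\ge\epsilon^2\mu(U)/16\ge\alpha\epsilon^2/16$. Summing over the updates to $h_i$ gives conclusion 2 at every point of the run. Because $B\ge0$, this gives termination and conclusion 1. Conclusion 3 is the stopping rule.
\end{proof}

\begin{remark}
\label{rem:variants}
The proof works for any integer $m\ge2/\epsilon$, so the grid need not depend on $\alpha$. It also works if $h_i$ is clipped after each update. Clipping moves no prediction farther from its label, so it can only increase $G$.
\end{remark}

The theorem uses the bound $G\ge\epsilon^2\mu(U)/16$ only in its weakest form, with $\alpha$ in place of $\mu(U)$. Keeping $\mu(U)$ tells us more.

\begin{corollary}
\label{cor:log}
Let $\alpha\le1$. If Algorithm~\ref{alg:rec} is run with clipping after each update, it halts within $\frac{64}{\epsilon^2}\big(1+\log_2\frac1\alpha\big)$ rounds.
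\end{corollary}

\begin{proof}
A round changes no prediction outside $U$, so $U$ can only shrink. Fix $u=2^{-k}$ and consider the rounds with $u/2<\mu(U)\le u$. At the first of them, the region $U$ contributes at most $2u$ to $B(h_1)+B(h_2)$. Each of these rounds lowers that region's contribution by at least $\epsilon^2u/32$, so there are at most $64/\epsilon^2$ of them. Every round is counted for some integer $k$ with $0\le k\le\log_2(1/\alpha)$.
\end{proof}

\section{Data Requirements}
\label{sec:data}

We return to Algorithm~\ref{alg:rec} as stated, without clipping between rounds, and run it on the empirical distribution of a sample drawn independently of $f_1$ and $f_2$. To rule out overfitting, \citet{rtw} take a union bound over all sequences of choices that the algorithm might make. We can ignore these sequences, because no choice ever separates two people on whom the input models differ by the same amount, up to the resolution of the grid.

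\begin{lemma}
\label{lem:cells}
There is a partition of $\cX$ into at most $N=4m+1$ cells, depending only on $f_1-f_2$, $\epsilon$, and $m$, with the following property. Throughout any run of Algorithm~\ref{alg:rec} on any distribution, each function $k_i=m(h_i-f_i)$ is integer valued and constant on cells, and each side of $U_\epsilon(h_1,h_2)$ is a union of cells.
\end{lemma}

\begin{proof}
Let $d=f_1-f_2$, and let the cells be the level sets of the pair
\[
a=\lfloor m(\epsilon-d)\rfloor,\qquad b=\lfloor m(\epsilon+d)\rfloor .
\]
As $d$ moves from $-1$ to $1$, each of $a$ and $b$ changes $2m$ times, so there are at most $4m+1$ cells. Initially $k_1=k_2=0$. Whenever $k_1$ and $k_2$ are integer valued and constant on cells, the two sides are $\{k_1-k_2>a\}$ and $\{k_2-k_1>b\}$, which are unions of cells. The next round adds the integer $m\Delta$ to one $k_i$ on one side, which preserves the property.
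\end{proof}

\begin{theorem}
\label{thm:sample}
Fix models $f_1,f_2$ and $\alpha,\epsilon,\delta\in(0,1]$. Run Algorithm~\ref{alg:rec} on the empirical distribution of $n$ independent samples from $\cD$, and let $\bar h_1,\bar h_2$ be its outputs, clipped to $[0,1]$. With $B$ and $\mu$ evaluated on $\cD$, each of the following holds with probability at least $1-\delta$:
\begin{enumerate}
\item $B(\bar h_i)\le B(f_i)-T_i\cdot\frac{\alpha\epsilon^2}{16}+\sqrt{\frac{2(N\ln(2m+1)+\ln(2/\delta))}{n}}$ for both $i$;
\item $\mu(U_\epsilon(\bar h_1,\bar h_2))<\alpha+\sqrt{\frac{N\ln2+\ln(1/\delta)}{2n}}$;
\item $\mu(U_\epsilon(\bar h_1,\bar h_2))<2\alpha$, provided that $n\ge\frac4\alpha\big(N\ln2+\ln\frac1\delta\big)$.
\end{enumerate}
\end{theorem}

\begin{remark}
The first two error terms are no larger than those of \citet[Theorem 4.1]{rtw}, since $N\le 8/(\sqrt\alpha\,\epsilon)+5\le16/(\alpha\epsilon^2)+1$. Their proof treats the outputs as $[0,1]$-valued, and our final clipping ensures that they are. The number of rounds is bounded by Theorem~\ref{thm:main} applied to the sample.\footnote{Their Theorem 4.1 lists the bound $16/(\alpha\epsilon^2)$ and deduces it in this way. The deduction gives that constant when the two empirical Brier scores sum to at most $1$, and gives $32/(\alpha\epsilon^2)$ in general. We claim only this much.}
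\end{remark}

\begin{remark}
The third conclusion gives the sample size announced in the introduction. Part of the saving comes from the partition, and a factor of $1/\alpha$ comes from using a multiplicative tail bound. With the coarser grid $m=\lceil2/\epsilon\rceil$ allowed by Remark~\ref{rem:variants}, the same proof shows that $O\big((1/\epsilon+\log(1/\delta))/\alpha\big)$ samples suffice for agreement.
\end{remark}

Given Lemma~\ref{lem:cells}, the theorem is a union bound, which we carry out in Appendix~\ref{app:sample}.

\section{Reconciliation Without Iteration}
\label{sec:oneshot}

Theorem~\ref{thm:main} concerns a particular algorithm, which justifies each update by exhibiting a group on which a model is wrong. Suppose we ask only that \emph{some} procedure achieve its three conclusions. Then one comparison is enough: either one model is good enough for both parties to adopt, or their average beats both. The value of averaging forecasts is classical \citep{bg}, and the identity we use is Lemma 2.2 of \citet{eaton}.

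\begin{theorem}
Let $\gamma=\alpha\epsilon^2/6$, and number the models so that $B(f_1)\le B(f_2)$. If $\mu(U_\epsilon(f_1,f_2))<\alpha$, do nothing. Otherwise, replace $f_2$ by $f_1$ if $B(f_2)-B(f_1)\ge\gamma$, and replace both models by $(f_1+f_2)/2$ if not. This procedure satisfies the three conclusions of Theorem~\ref{thm:main} with $T_1,T_2\le1$ and with $6$ in place of $16$.
\end{theorem}

\begin{proof}
If nothing is updated, there is nothing to prove. Otherwise the outputs are identical, so it suffices to show that each update lowers the Brier score by at least $\gamma$. When $f_2$ is replaced by $f_1$, this is the condition we tested. In the remaining case, $B(f_2)<B(f_1)+\gamma$ and $\E[(f_1-f_2)^2]\ge\alpha\epsilon^2=6\gamma$, so expanding the square gives
\[
B\Big(\frac{f_1+f_2}{2}\Big)=\frac{B(f_1)+B(f_2)}{2}-\frac{\E[(f_1-f_2)^2]}{4}
\le B(f_1)+\frac\gamma2-\frac{3\gamma}{2}=B(f_1)-\gamma\le B(f_2)-\gamma.\qedhere
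\]
\end{proof}

\section{Conclusion}

Reconcile converges because each round gains accuracy in proportion to the disagreement that remains, and this can be read directly from the update it makes. It generalizes because all of its updates take place on a partition fixed in advance. Neither fact tells us Dana's true risk. Together they give a short account of why two forecasters who share a modest sample need not go on disagreeing about many people like her.

\appendix
\section{Proofs from Section~\ref{sec:data}}
\label{app:sample}

We use two standard tail bounds; see \citet[Chapter 1]{dp}.

\begin{theorem}[Hoeffding and Chernoff Bounds]
Let $\hat Z$ be the average of $n$ independent copies of a random variable $Z$. If $Z$ lies in an interval of length $L$, then $\Pr[\hat Z\le\E Z-\eta]\le e^{-2n\eta^2/L^2}$ for every $\eta>0$. If $Z\in\{0,1\}$ has mean $p$, then $\Pr[\hat Z<p/2]\le e^{-np/8}$.
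\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:sample}]
By Lemma~\ref{lem:cells}, $\bar h_i$ is the clipping of $f_i+k_i/m$, where $k_i$ assigns an integer to each cell. Because $f_i$ takes values in $[0,1]$, truncating $k_i$ to $[-m,m]$ does not change $\bar h_i$. So $\bar h_i$ belongs to a family $H_i$ of at most $(2m+1)^N$ models that does not depend on the sample. For each $i$ and each $h\in H_i$, the variable $(y-h(x))^2-(y-f_i(x))^2$ lies in $[-1,1]$ and has mean $B(h)-B(f_i)$. By Hoeffding's bound, none of these means exceeds its sample average by $\eta$ or more, except with probability $2(2m+1)^Ne^{-n\eta^2/2}$. For $h=\bar h_i$, the sample average is at most $-T_i\alpha\epsilon^2/16$, by Theorem~\ref{thm:main} and because clipping does not increase squared error. Setting the failure probability to $\delta$ gives the first conclusion.

Clipping does not increase distances, so $U_\epsilon(\bar h_1,\bar h_2)\subseteq U_\epsilon(h_1,h_2)$. The latter set has empirical mass below $\alpha$, and by Lemma~\ref{lem:cells} it is one of at most $2^N$ sets fixed in advance. By Hoeffding's bound, the probability that any of these sets has true mass exceeding its empirical mass by $\eta$ or more is at most $2^Ne^{-2n\eta^2}$. Setting this to $\delta$ gives the second conclusion. By Chernoff's bound, the probability that any of them has true mass at least $2\alpha$ and empirical mass below $\alpha$ is at most $2^Ne^{-n\alpha/4}$. This is at most $\delta$ for the stated $n$, which gives the third conclusion.
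\end{proof}

\end{document}
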